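\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Solvability and Regularity of the Bellman Equation\\ in a Stochastic Model of Public Debt Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the debt-to-GDP control problem of Brachetta and Ceci, which involves a scalar factor with Lipschitz, possibly degenerate, coefficients. They proved that for large discount rates the value function is a viscosity solution of the Hamilton-Jacobi-Bellman equation. For continuous nonnegative costs of exact order $x^m$ in the debt ratio, we replace their restriction by a necessary and sufficient condition. The equation has a nonnegative solution if and only if the discounted $m$-th moment of the ratio under the fastest possible reduction is integrable in time, from every initial state. The value function is then the only nonnegative solution with its order of growth. For costs of order at most $x^m$, existence and uniqueness hold if the moment under the fastest accumulation is integrable. Under either condition, and if the noises are not perfectly correlated, we prove two further results. For costs that are H\"older continuous in the log-ratio the solution is classical, in the sense that each term of the equation is continuous, also across the zeros of the factor volatility. For data continuous in the control, an optimal feedback policy with a pathwise unique strong solution exists from every initial state. Both results can fail under perfect correlation.
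\end{abstract}

\noindent\textbf{\textit{Keywords:}} Public debt; stochastic control; degenerate Hamilton-Jacobi-Bellman equation; classical solutions; feedback policies.\\
\textbf{\textit{JEL Classification codes:}} C61, E62, H63.

\section{Introduction}

How much a state should borrow is an old question. Debt spreads taxation over time \cite{Barro}, and its burden depends on the growth of national income \cite{Domar}. In continuous time the question has often been posed as a singular control problem for the debt-to-GDP ratio \cite{CH,Fe,FR,CCF}, with a growth rate that does not react to fiscal measures.

Brachetta and Ceci \cite{BC} introduced a model in which growth does react, and in which a macroeconomic factor moves both interest and growth rates. They proved that the value function is a viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation, and they gave a verification theorem for $C^2$ solutions. This leaves two questions open.

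The first concerns the discount rate $\lambda$. It must exceed a constant $\lambda_m$ which makes the cost of \emph{every} policy finite. For the parameters simulated in \cite{BC} this means $\lambda>3.8$, against an interest rate of $0.01$. Ceci and Semerari \cite{CS}, who solve a version without the factor, keep the restriction and simulate with $\lambda=8$. The second question is whether the verification theorem can be applied, since neither a smooth solution nor an optimal policy is shown to exist in general.

The general results we know do not settle these questions, because the factor volatility may vanish and the data are merely continuous in the factor. For nondegenerate diffusions, smoothness and minimality among nonnegative solutions are classical \cite{ABG}, and de Feo \cite{dF} treats measurable data. For degenerate diffusions, Federico, Ferrari and Rosestolato \cite{FFR} obtain first derivatives along the noise under semiconvexity, and indicate hypoellipticity as a route to second derivatives. Mild solutions are constructed in \cite{FT,GM}, and for arbitrary positive discount rates in \cite{BF}; that notion does not provide the individual second order terms. Related well-posedness questions are studied in \cite{GHH} for optimal consumption and in \cite{BLL} for discount rates that change sign.

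Our contributions are as follows. We keep the hypotheses of the viscosity theorem of \cite{BC}, except $\lambda>\lambda_m$. Let $\Phi_-$ and $\Phi_+$ be the time integrals of the discounted $m$-th moment of the ratio under its smallest and its largest drift. Our basic condition (D) is that $\Phi_+$ is finite, or that $\Phi_-$ is finite and the cost is coercive, i.e.\ of exact order $x^m$. It is implied by $\lambda>\lambda_m$.
\begin{enumerate}
\item Under (D), for any correlation, the value function is the unique nonnegative viscosity solution in a natural growth class. For coercive costs (D) is also necessary for a nonnegative solution to exist (Theorem \ref{thm:visc}). In the numerical example of \cite{BC}, every $\lambda>0$ is now covered.
\item Under (D), if the correlation is not $\pm1$ and the cost is H\"older continuous in the log-ratio, the value function is a classical solution in the sense of Definition \ref{def:class} (Theorem \ref{thm:class}). The factor volatility may vanish on an arbitrary closed set, and no convexity or hypoellipticity is assumed.
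\item Under (D), if the correlation is not $\pm1$ and the data are continuous in the control, an optimal feedback policy exists on the given probability space, from every initial state (Theorem \ref{thm:opt}).
\end{enumerate}

Several tools are borrowed. We use the theorem of \cite{BC} for bounded costs. The fixed point argument in Section \ref{sec:debtreg} is the partial smoothing method, as in \cite{GM}. Closed-loop uniqueness rests on Davie's theorem \cite{Davie}. That H\"older continuity in some of the variables can suffice for second derivatives is known for uniformly elliptic equations \cite{DK}. The new steps are the two-sided approximation of the cost behind Theorem \ref{thm:visc}, and an estimate along characteristics, Lemma \ref{lem:key}, which stays uniform as ellipticity is lost.

Sections \ref{sec:model} and \ref{sec:pb} set up the model and the problem. Section \ref{sec:prop} establishes continuity of the value function, and Section \ref{sec:char} characterizes it. Section \ref{sec:opt} constructs optimal policies. Section \ref{sec:appl} treats debt smoothing and gives counterexamples.

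\section{Model formulation}\label{sec:model}

Let $(\Omega,\mathcal F,\mathbb P,\mathbb F)$ satisfy the usual conditions and carry $\mathbb F$-Brownian motions $W,W^Z$ with $d\langle W,W^Z\rangle_t=\rho\,dt$, $\rho\in[-1,1]$. A fiscal policy is a predictable process $u$ with values in $A=[-U_1,U_2]$, where $U_1,U_2>0$. The set of policies is $\mathcal U$. As in \cite{BC}, the debt ratio $X$ and the factor $Z$ solve
\begin{equation}\label{eq:state}
\begin{cases}
dX_t=X_t\big[(r(Z_t)-g(Z_t,u_t)-u_t)\,dt+\sigma\,dW_t\big], & X_0=x>0,\\
dZ_t=b(Z_t)\,dt+s(Z_t)\,dW^Z_t, & Z_0=z\in\R .
\end{cases}
\end{equation}
Here $r$ is the interest rate, $g$ the growth rate, $u$ the primary surplus per unit of debt, and $\sigma>0$.

\begin{assumption}\label{ass:model}
The functions $b,s$ are Lipschitz with constant $L\ge1$. The function $r$ is continuous, with $0<r\le R$. The function $g$ is Borel and continuous in $z$ uniformly in $u$, and $\bar g_1\le g\le\bar g_2$ for constants $\bar g_1<0<\bar g_2$.
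\end{assumption}

We mostly work with $y=\log x$ and $Y=\log X$, so that
\[
Y_t=y+\int_0^t\mu(Z_{t'},u_{t'})\,dt'+\sigma W_t,\qquad \mu(z,u)=r(z)-g(z,u)-u-\tfrac12\sigma^2 .
\]
Put $K=\sup|\mu|$, $\mu_-(z)=\inf_u\mu(z,u)$ and $\mu_+(z)=\sup_u\mu(z,u)$. The functions $\mu_\pm$ are continuous. Recall that $Z$ depends continuously on $z$, in probability and uniformly on bounded time intervals. The letters $c,C$ denote positive constants that may change.

\section{Problem formulation}\label{sec:pb}

\begin{assumption}\label{ass:cost}
The cost $f:(0,\infty)\times\R\times A\to[0,\infty)$ is Borel and continuous in $(x,z)$ uniformly in $u$. For some $m>0$, $f\le C(1+x^m)$.
\end{assumption}

Assumptions \ref{ass:model} and \ref{ass:cost} are in force throughout. We call $f$ \emph{coercive} if $f\ge cx^m-C$. For $\lambda>0$ define
\[
J_T(u)=\E\int_0^Te^{-\lambda t}f(X_t,Z_t,u_t)\,dt,\qquad J=J_\infty,\qquad v(x,z)=V(y,z)=\inf_{u\in\mathcal U}J(u).
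\]
The two extreme drifts give rise to
\[
M^\pm_t=\exp\Big(-\lambda t+m\int_0^t\mu_\pm(Z_{t'})\,dt'+m\sigma W_t\Big),\qquad
\Phi_\pm(z)=\E\int_0^\infty M^\pm_t\,dt .
\]
We abbreviate $M=M^-$ and $\Phi=\Phi_-$, and set
\[
\Psi(y,z)=1+e^{my}\Phi(z).
\]
Since $\Phi\ge1/(\lambda+mK)$, we have $1+e^{my}\le C\Psi$.

\begin{definition}
\emph{Condition (D)} holds if $\Phi_+$ is finite on $\R$, or if $f$ is coercive and $\Phi_-$ is finite on $\R$.
\end{definition}

\begin{remark}\label{rem:const}
The requirement in \cite{BC} is
\[
\lambda>\lambda_m:=m(R-\bar g_1+U_1)+\tfrac12m(m-1)\sigma^2 .
\]
As $\E M_t^+\le e^{(\lambda_m-\lambda)t}$, it implies (D) and makes $\Psi$ comparable to $1+x^m$. Condition (D) does not require $\Phi$ to be bounded.

If $r$ and $g$ do not depend on $z$, then $\Phi_\pm$ is finite exactly when $\lambda>\Lambda_\pm:=m\mu_\pm+\frac12m^2\sigma^2$. The simulation in \cite{BC} has $m=2$, $r=0.01$, $g=0.03-0.9u$, $\sigma=0.2$, $U_1=U_2=1$, and a coercive cost. There $\lambda_2=3.8$, $\Lambda_+=0.2$ and $\Lambda_-=-0.2$, so (D) holds for all $\lambda>0$.
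\end{remark}

In the variables $(y,z)\in\R^2$ the HJB equation is
\begin{equation}\label{eq:hjb}
\cL w+h(y,z,w_y)=\lambda w,
\end{equation}
where
\begin{gather*}
\cL w=\tfrac12\sigma^2w_{yy}+\cA w,\qquad \cA w=\tfrac12s^2w_{zz}+\rho\sigma s\,w_{yz}+b\,w_z,\\
h(y,z,p)=\inf_{u\in A}\{\mu(z,u)p+f(e^y,z,u)\}.
\end{gather*}
The function $h$ is continuous, and $K$-Lipschitz in $p$. A continuous $w$ is a (viscosity) \emph{subsolution} if $\cL\varphi+h(\cdot,\varphi_y)\ge\lambda w$ at every local maximum of $w-\varphi$ with $\varphi\in C^2$. A \emph{supersolution} satisfies the opposite inequality at local minima, and a \emph{solution} is both.

\begin{theorem}[{\cite[Proposition 4.5 and Theorem 5.1]{BC}}]\label{thm:BC}
If $\lambda>\lambda_m$, then $V$ is continuous and is a viscosity solution of \eqref{eq:hjb}.
\end{theorem}

A bounded cost satisfies Assumption \ref{ass:cost} for every $m>0$, and $\lambda_m\to0$ as $m\to0$. So Theorem \ref{thm:BC} applies to bounded costs for every $\lambda>0$. We use it only in that case.

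\section{Properties of the value function}\label{sec:prop}

We begin with the weight $\Phi$.

\begin{prop}\label{prop:Phi}
If $\Phi$ is finite on $\R$, then it is continuous.
\end{prop}

\begin{proof}
Let $\tilde Z$ solve the factor equation with drift $b+m\rho\sigma s$. Put $q=m\mu_-+\frac12m^2\sigma^2-\lambda$ and $Q_t=\int_0^tq(\tilde Z_{t'})\,dt'$. By Girsanov's theorem, $\Phi(z)=\E_z\int_0^\infty e^{Q_t}dt$, which is lower semicontinuous by Fatou's lemma. For any stopping time $\tau$, the strong Markov property gives
\begin{equation}\label{eq:FK}
\Phi(z)=\E_z\Big[\int_0^\tau e^{Q_t}dt+e^{Q_\tau}\Phi(\tilde Z_\tau)\mathbf 1_{\{\tau<\infty\}}\Big].
\end{equation}
Fix $z_0$ and let $\tau_\delta$ be the exit time from $I_\delta=(z_0-\delta,z_0+\delta)$.

Suppose first that $b(z_0)=s(z_0)=0$. Then $q(z_0)<0$ and $\Phi(z_0)=1/|q(z_0)|$. For small $\delta$ we have $q_\delta:=\inf_{I_\delta}(-q)>0$, and \eqref{eq:FK} yields
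\[
\Phi(z)\le 1/q_\delta+\max_\pm\Phi(z_0\pm\delta)\,\E_ze^{-q_\delta\tau_\delta},\qquad z\in I_\delta .
\]
As $z\to z_0$, $\tau_\delta\to\infty$ in probability. Letting then $\delta\to0$ proves upper semicontinuity at $z_0$.

Otherwise, apply It\^o's formula to $(z-z_0)^2$ if $s(z_0)\ne0$, and to $z$ if $s(z_0)=0$. This shows that $\sup_{I_\delta}\E_z\tau_\delta\to0$ as $\delta\to0$. By Khas'minskii's lemma, $\sup_{I_\delta}\E_ze^{\|q\|_\infty\tau_\delta}<\infty$ for small $\delta$. Thus $\Phi$ is bounded on $\bar I_\delta$, by \eqref{eq:FK}.

After a reflection we may assume that $\tilde Z$, started at $z_0$, enters $(z_0,\infty)$ immediately. As $z\downarrow z_0$, the time to reach $z$ from $z_0$ then tends to $0$ in probability. As $z\uparrow z_0$, so does the time to reach $z_0$ from $z$, by continuous dependence. Apply \eqref{eq:FK} to the minimum of this hitting time, $\tau_\delta$ and $1$. In both cases $\Phi(z)-\Phi(z_0)\to0$.
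\end{proof}

For a policy $u$ write $N^u_t=e^{-\lambda t}X_t^m$. The ratio $N^u_t/M_t$ is nondecreasing in $t$, and
\begin{equation}\label{eq:order}
x^mM_t\le N^u_t\le x^m\min\{M_t^+,\,e^{2mKt}M_t\},\qquad
\E\Big[\int_T^\infty M_t\,dt\,\Big|\,\mathcal F_T\Big]=M_T\Phi(Z_T).
\end{equation}
In particular, under (D),
\begin{equation}\label{eq:fin}
J(u)<\infty\quad\Longrightarrow\quad\E\int_0^\infty N_t^u\,dt<\infty .
\end{equation}

\begin{prop}\label{prop:switch}
Let $\Phi$ be finite. There is a constant $C_1$ such that, for all $u\in\mathcal U$, $0\le T<\infty$ and $T\le S\le\infty$,
\begin{align}
\E[N^u_T\Phi(Z_T)]&\le\E\int_T^SN_t^u\,dt+x^me^{2mKT}\,\E\int_S^\infty M_t\,dt,\label{eq:tail}\\
V(y,z)&\le J_T(u)+C_1\big(e^{-\lambda T}+\E[N_T^u\Phi(Z_T)]\big).\label{eq:switch}
\end{align}
In particular $V\le C_1\Psi$.
\end{prop}

\begin{proof}
The left side of \eqref{eq:tail} equals $\E[(N^u_T/M_T)\int_T^\infty M_t\,dt]$. Split the integral at $S$, and use the monotonicity of $N^u/M$ and \eqref{eq:order}.

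Since $C(\R)$ is separable, $\mu_-=\inf_j\mu(\cdot,a_j)$ for some sequence $a_j\in A$. Let $\tilde u=u$ on $[0,T]$. For $t>T$ let $\tilde u_t$ be the first $a_j$ with $\mu(Z_t,a_j)\le\mu_-(Z_t)+e^{-t}$. Then $N_t^{\tilde u}\le e^mN_T^uM_t/M_T$ for $t\ge T$. Now \eqref{eq:switch} follows from $V\le J(\tilde u)$ and $f\le C(1+x^m)$.
\end{proof}

Let $V^k$ and $h_k$ be the value function and the Hamiltonian for the cost $f\wedge k$. Under (D) some policies may have infinite cost, so the truncation error need not be small uniformly over $\mathcal U$. The next result shows that it vanishes nonetheless.

\begin{prop}\label{prop:cont}
Under (D), $V$ is continuous and $V^k\uparrow V$ locally uniformly.
\end{prop}

\begin{proof}
Fix $(y,z)$ and put $\underline V=\lim_kV^k(y,z)\le V(y,z)<\infty$. Let $u^k$ be $1/k$-optimal for $V^k$. For finite $S$, the truncation error on $[0,S]$ is at most
\[
\E\int_0^S\big(C+Cx^me^{mKt+m\sigma W_t}-k\big)^+dt
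\]
for every policy, and this tends to $0$. Hence $\limsup_kJ_S(u^k)\le\underline V$. By (D), $\limsup_k\E\int_0^SN_t^{u^k}dt$ is bounded independently of $S$. Along a subsequence these expectations converge, for each integer $S$, to a limit $a(S)$, and $a$ is bounded and nondecreasing. For integers $T\le S$, Proposition \ref{prop:switch} gives
\[
V(y,z)\le\underline V+C_1\Big(e^{-\lambda T}+a(S)-a(T)+x^me^{2mKT}\,\E\int_S^\infty M_t\,dt\Big).
\]
Let $S\to\infty$ and then $T\to\infty$. We obtain $V(y,z)=\underline V$. Each $V^k$ is continuous by Theorem \ref{thm:BC}, so $V$ is lower semicontinuous.

Next let $(y_n,z_n)\to(y,z)$. Fix $T$ and a policy $u$ with finite cost from $(y,z)$, and use the same $u$ from $(y_n,z_n)$. A superscript $n$ marks the resulting quantities. Along a subsequence the states converge uniformly on $[0,T]$ a.s., and $J^n_T(u)\to J_T(u)$ by dominated convergence.

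By Proposition \ref{prop:Phi}, $N_T^{u,n}\Phi(Z_T^n)\to N^u_T\Phi(Z_T)$ a.s. These variables are dominated by $CM_T^n\Phi(Z_T^n)$. The dominating sequence converges a.s.\ and in $L^1$, because
\[
\E[M_T^n\Phi(Z^n_T)]=\Phi(z_n)-\E\int_0^TM_t^n\,dt\ \longrightarrow\ \E[M_T\Phi(Z_T)].
\]
We may therefore pass to the limit in \eqref{eq:switch}. Together with \eqref{eq:tail} for $S=\infty$, this gives
\[
\limsup_nV(y_n,z_n)\le J(u)+C_1\Big(e^{-\lambda T}+\E\int_T^\infty N_t^u\,dt\Big).
\]
Let $T\to\infty$, using \eqref{eq:fin}, and minimize over $u$. Thus $V$ is upper semicontinuous. Dini's theorem completes the proof.
\end{proof}

\section{Characterization of the value function}\label{sec:char}

\subsection{Solvability and uniqueness}

We need comparison only for functions whose difference is bounded above.

\begin{prop}\label{prop:comp}
Let $\lambda>0$ be arbitrary. If $w_1$ is a subsolution of \eqref{eq:hjb}, $w_2$ is a supersolution, and $w_1-w_2$ is bounded above, then $w_1\le w_2$.
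\end{prop}

\begin{proof}
The function $\chi=\log(2+y^2+z^2)$ satisfies $|\cL\chi|+K|\chi_y|\le C_\chi$. So $w_1-\eta(\chi+C_\chi/\lambda)$ is a subsolution for every $\eta>0$, and we may assume that $w_1-w_2\to-\infty$ at infinity.

Suppose that $\vartheta=\max(w_1-w_2)>0$. Take a closed ball $\mathcal B$ such that $w_1-w_2<0$ outside its interior. For $0<\delta\le\eps$, maximize
\[
w_1(y,z)-w_2(y',z')-\frac{(y-y')^2}{2\eps}-\frac{(z-z')^2}{2\delta}
\]
over $\mathcal B\times\mathcal B$. At a maximum point $|y-y'|+|z-z'|\le C\sqrt\eps$ and $w_1(y,z)-w_2(y',z')\ge\vartheta$. So both points are interior when $\eps$ is small. For fixed $\eps$, $(z-z')^2/\delta\to0$ as $\delta\to0$ \cite[Proposition 3.7]{CIL}.

The theorem on sums \cite[Theorem 3.2]{CIL} provides matrices $P,P'$ in the limiting jets of $w_1,w_2$ such that
\[
\langle P\xi,\xi\rangle-\langle P'\xi',\xi'\rangle\le3(\xi_1-\xi_1')^2/\eps+3(\xi_2-\xi_2')^2/\delta .
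\]
Use this with $\xi=(\rho\sigma,s(z))$, $\xi'=(\rho\sigma,s(z'))$, and with $\xi=\xi'=(\sigma\sqrt{1-\rho^2},0)$. Subtracting the viscosity inequalities, with $p=(y-y')/\eps$, we find
\[
\lambda\vartheta\le(\tfrac32L^2+L)\frac{(z-z')^2}{\delta}+|p|\sup_u|\mu(z,u)-\mu(z',u)|+\sup_u|f(e^y,z,u)-f(e^{y'},z',u)|.
\]
The right side vanishes if we let $\delta\to0$ and then $\eps\to0$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:visc}
Let $\lambda>0$ and $\rho\in[-1,1]$.
\begin{enumerate}
\item[(i)] Under (D), $V$ is a viscosity solution of \eqref{eq:hjb} with $0\le V\le C\Psi$. It lies below every nonnegative supersolution, and above every subsolution that is bounded above by a multiple of $\Psi$. In particular, it is the only nonnegative solution bounded by a multiple of $\Psi$.
\item[(ii)] If $f$ is coercive, the following are equivalent: $\Phi$ is finite on $\R$; $V$ is finite on $\R^2$; equation \eqref{eq:hjb} has a nonnegative supersolution. In that case $c\Psi\le1+V\le C\Psi$.
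\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence.} By Theorem \ref{thm:BC}, $V^k$ solves \eqref{eq:hjb} with $h_k$ in place of $h$. On any compact set of points $(y,z)$ we have $h_k=h$ for large $k$. Under (D), Proposition \ref{prop:cont} and stability under locally uniform limits show that $V$ is a solution. The bound is in Proposition \ref{prop:switch}.

\emph{Supersolutions.} Let $w\ge0$ be a supersolution. Since $h_k\le h$, it is also a supersolution for $h_k$, and $V^k-w\le k/\lambda$. Proposition \ref{prop:comp} gives $w\ge V^k$; this does not use (D). Under (D) we conclude that $w\ge V$.

\emph{Subsolutions.} Assume (D), and let $w\le a\Psi$ be a subsolution, with $a>0$. We approximate the cost from above by
\[
\bar f_k=\max\{f,\ a(\lambda+x^m)-k\}.
\]
This cost satisfies Assumption \ref{ass:cost} and is coercive, so (D) holds for it. By the first step its value function $\bar V^k$ solves the corresponding equation. As $\bar f_k\ge f$, $w$ is a subsolution of that equation.

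By \eqref{eq:order}, $\bar V^k\ge a\Psi-k/\lambda$. Hence $w-\bar V^k\le k/\lambda$, and Proposition \ref{prop:comp} gives $w\le\bar V^k$. If $J(u)<\infty$, then \eqref{eq:fin} and dominated convergence show that the $\bar f_k$-cost of $u$ decreases to $J(u)$. Therefore $w\le V$, and (i) is proved.

\emph{Proof of (ii).} Coercivity, \eqref{eq:order} and monotone convergence give
\[
V\ \ge\ \lim_kV^k\ \ge\ \lim_k\E\int_0^\infty e^{-\lambda t}\big[(cx^me^{\lambda t}M_t-C)^+\wedge k\big]dt\ \ge\ cx^m\Phi(z)-C/\lambda .
\]
So $\Phi$ is finite if $V$ is finite. It is also finite if there is a nonnegative supersolution, since that dominates every $V^k$. The converses and the upper bound follow from (i). The lower bound follows from the last display and $V\ge0$.
\end{proof}

\subsection{Regularity in the debt ratio}\label{sec:debtreg}

For the rest of Section \ref{sec:char} we assume (D) and $|\rho|<1$. Then $\sigma W=\rho\sigma W^Z+\kappa B$, where $\kappa=\sigma\sqrt{1-\rho^2}>0$ and $B$ is an $\mathbb F$-Brownian motion independent of $W^Z$. Define
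\[
P_t\varphi(y,z)=\E\varphi(y+\sigma W_t,Z_t),\qquad R_\theta=\int_0^\infty e^{-\theta t}P_t\,dt,\qquad\theta_0=\lambda+mK+m^2\kappa^2 .
\]
For $\alpha\in(0,1)$ we use the norms
\[
\|\varphi\|_0=\sup\frac{|\varphi|}{\Psi},\qquad
\|\varphi\|_\alpha=\|\varphi\|_0+\sup_{0<|a|\le1}\frac{\|\varphi(\cdot+a,\cdot)-\varphi\|_0}{|a|^\alpha}.
\]
Second derivatives will require the following hypothesis, which involves no regularity in $z$:
\begin{equation}\tag{H}
|f(xe^a,z,u)-f(x,z,u)|\le C(1+x^m)|a|^\alpha\quad\text{for }|a|\le1\text{ and some }\alpha\in(0,1).
\end{equation}

\begin{lemma}\label{lem:smooth}
For $\theta\ge\theta_0+1$ and Borel $\varphi$, with $C$ independent of $\theta$,
\[
\|\partial_yR_\theta\varphi\|_0\le\frac{C\|\varphi\|_0}{\sqrt{\theta-\theta_0}},\qquad
\|\partial_yR_\theta\varphi\|_\alpha\le C\|\varphi\|_0,\qquad
\|\partial^2_yR_\theta\varphi\|_\alpha\le C\|\varphi\|_\alpha .
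\]
Moreover, $\partial_yR_\theta$ maps $C_b(\R^2)$ to itself, with norm at most $C/\sqrt\theta$.
\end{lemma}

\begin{proof}
Put $\xi_t=y+\rho\sigma W_t^Z$. Since $e^{m\sigma W_t}\le e^{(\lambda+mK)t}M_t$, Jensen's inequality and \eqref{eq:order} give
\begin{equation}\label{eq:PPsi}
\E\Psi(\xi_t,Z_t)\le P_t\Psi(y,z)\le e^{(\lambda+mK)t}\Psi(y,z).
\end{equation}
Let $H_j$ be the Hermite polynomials. Differentiating the density of $B_t$, we get for $j\ge1$
\begin{equation}\label{eq:herm}
\partial_y^jP_t\varphi=(\kappa\sqrt t)^{-j}\,\E\big[\big(\varphi(\xi_t+\kappa B_t,Z_t)-\varphi(\xi_t,Z_t)\big)H_j(B_t/\sqrt t)\big].
\end{equation}
For $\gamma\in\{0,\alpha\}$, the difference in \eqref{eq:herm} is at most $C\|\varphi\|_\gamma|B_t|^\gamma e^{m\kappa|B_t|}\Psi(\xi_t,Z_t)$. Independence, \eqref{eq:PPsi} and the Cauchy-Schwarz inequality in $B_t$ yield
\[
\|\partial_y^jP_t\varphi\|_0\le Ce^{\theta_0t}\,t^{(\gamma-j)/2}\|\varphi\|_\gamma,\qquad j=1,2,3 .
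\]
Integration in $t$ bounds the $\|\cdot\|_0$ norms. For an increment $a$, use the bound of order $j$ when $t<a^2$ and that of order $j+1$ when $t>a^2$. With $(j,\gamma)=(1,0)$ this gives $C|a|(1+|\log|a||)$, and with $(j,\gamma)=(2,\alpha)$ it gives $C|a|^\alpha$. The last assertion follows from \eqref{eq:herm} with $j=1$.
\end{proof}

\begin{prop}\label{prop:grad}
The derivative $V_y$ exists and is continuous on $\R^2$, and $\|V_y\|_\alpha<\infty$. With $G=\lambda V-h(\cdot,V_y)$, the process
\begin{equation}\label{eq:mart}
V(y+\sigma W_t,Z_t)-\int_0^tG(y+\sigma W_{t'},Z_{t'})\,dt'
\end{equation}
is a martingale. Under (H), $V_{yy}$ exists and is continuous on $\R^2$, and $\|V_{yy}\|_\alpha+\|G\|_\alpha<\infty$.
\end{prop}

\begin{proof}
If $U=R_\theta F$, then $P_tU-U=\int_0^tP_{t'}(\theta U-F)\,dt'$. By the Markov property, \eqref{eq:mart} is then a martingale when $(V,G)$ is replaced by $(U,\theta U-F)$.

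Fix a large $\theta$, independent of $k$. By Lemma \ref{lem:smooth}, the map
\[
p\mapsto\partial_yR_\theta[h_k(\cdot,p)+(\theta-\lambda)V^k]
\]
is a contraction of $C_b(\R^2)$. Let $p$ be its fixed point, let $F_k$ be the expression in brackets, and put $U=R_\theta F_k$. Then $U_y=p$. The martingale property, and It\^o's formula for test functions, show that $U$ is a viscosity solution of
\[
\cL U+h_k(\cdot,U_y)+(\theta-\lambda)V^k=\theta U .
\]
This is \eqref{eq:hjb} with discount rate $\theta$ and cost $f\wedge k+(\theta-\lambda)V^k$. The bounded function $V^k$ solves it too, so $V^k=R_\theta F_k$ by Proposition \ref{prop:comp}.

We have $\|F_k\|_0\le K\|V^k_y\|_0+C_\theta$, uniformly in $k$. For large $\theta$ the first estimate of Lemma \ref{lem:smooth} therefore bounds $\|V_y^k\|_0$ uniformly, and the second then bounds $\|V^k_y\|_\alpha$. Thus
\[
\Big|V^k_y(y,z)-\frac{V^k(y+a,z)-V^k(y,z)}a\Big|\le C|a|^\alpha\Psi(y,z),\qquad0<|a|\le1 .
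\]
Since $V^k\to V$ locally uniformly, $V_y^k$ converges locally uniformly, and its limit is $V_y$. By \eqref{eq:PPsi} and dominated convergence, $V=R_\theta F$ with $F=\theta V-G$. This gives \eqref{eq:mart}.

Under (H) we have $\|F\|_\alpha+\|G\|_\alpha<\infty$, because $\mu$ does not depend on $y$. Lemma \ref{lem:smooth} gives $\|V_{yy}\|_\alpha<\infty$. Hence $V_{yy}$ is a locally uniform limit of difference quotients of $V_y$, and so it is continuous.
\end{proof}

\subsection{Classical solutions}

Let $O=\{z:s(z)\ne0\}$. Where $b$ and $s$ both vanish, $V$ need not be differentiable in $z$ (Example \ref{ex:C2}). We therefore ask for continuity of the terms that occur in the equation.

\begin{definition}\label{def:class}
A function $w$ is a \emph{classical solution} of \eqref{eq:hjb} if:
\begin{itemize}
\item $w$, $w_y$ and $w_{yy}$ are continuous on $\R^2$, and $w\in C^2(\R\times O)$;
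\item $w_z$ exists and is continuous on $\R\times\{b\ne0\}$;
\item each of $bw_z$, $sw_{yz}$, $s^2w_{zz}$, set to $0$ where its coefficient vanishes, is continuous on $\R^2$;
\item \eqref{eq:hjb} holds at every point.
\end{itemize}
\end{definition}

If $s$ has no zeros, this is the usual notion. A classical solution is a viscosity solution. Indeed, at a zero of $s$ the equation involves only $w_y$, $w_{yy}$ and, if $b\ne0$, $w_z$.

The next estimate is independent of the size of $b/s$. Put $\eps_0=1/(2L)$.

\begin{lemma}\label{lem:key}
Let $U\in C^2(\R\times O)$.
\begin{enumerate}
\item[(a)] Let $(y_0,z_0)\in\R\times O$, $0<\eps\le\eps_0$ and $\mathcal Q=\{|y-y_0|\le4\sigma\eps,\ |z-z_0|\le\eps|s(z_0)|\}$. Then
\[
|sU_z|(y_0,z_0)\le C\Big(\eps^{-1}\sup_{\mathcal Q}|U|+\sup_{\mathcal Q}|U_y|+\eps\sup_{\mathcal Q}|\cA U|\Big),
\]
where $C$ depends only on $\sigma$.
\item[(b)] Suppose that $U,U_y,U_{yy}$ are continuous on $\R^2$ and that $\cA U$ is bounded on bounded subsets of $\R\times O$. Then $sU_z$, extended by $0$, is continuous on $\R^2$.
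\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $s_0=|s(z_0)|$. On $\mathcal Q$ we have $s_0/2\le|s|\le3s_0/2$. By symmetry we may assume $b(z_0)\ge0$. On $I=[z_0-\eps s_0,z_0]$ consider the curve
\[
y(z)=y_0+2\rho\sigma\int_{z_0}^z\frac{dz'}{s(z')} .
\]
Its graph lies in $\mathcal Q$. Along it the mixed derivative is absorbed: $p(z)=U_z(y(z),z)$ satisfies
\[
p'=2s^{-2}(\cA U-bp).
\]
The derivative of $z\mapsto U(y(z),z)$ is $p+2\rho\sigma U_y/s$. By the mean value theorem there is $z_1\in I$ with
\[
s_0|p(z_1)|\le2\eps^{-1}\sup_{\mathcal Q}|U|+4\sigma\sup_{\mathcal Q}|U_y| .
\]
On $I$ we have $b\ge-L\eps s_0$, so $\int_z^{z_0}2b/s^2\ge-8L\eps^2\ge-2$ for $z\in I$. Solving the equation for $p$ from $z_1$ to $z_0$, we obtain
\[
s_0|p(z_0)|\le e^2\Big(s_0|p(z_1)|+8\eps\sup_{\mathcal Q}|\cA U|\Big).
\]

(b) Let $(y_0,z_0)\to(y_*,z_*)$ with $z_0\in O$ and $z_*\notin O$. Apply (a) to $U(y,z)-U(y,z_*)$, which has the same image under $\cA$. The $z$-side of $\mathcal Q$ shrinks to $z_*$, so the first two terms of the bound tend to $0$. Thus $\limsup|sU_z|\le C\eps$ for every $\eps\le\eps_0$.
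\end{proof}

\begin{theorem}\label{thm:class}
Assume (D), (H) and $|\rho|<1$. Then $V$ is a classical solution of \eqref{eq:hjb}. It is the only nonnegative classical solution bounded by a multiple of $\Psi$.
\end{theorem}

\begin{proof}
Uniqueness follows from Theorem \ref{thm:visc}. Put $\Gamma=G-\frac12\sigma^2V_{yy}$. By Proposition \ref{prop:grad}, $\Gamma$ is continuous, and it is $\alpha$-H\"older in $y$ locally uniformly. We must show that $\cA V=\Gamma$ in the sense of Definition \ref{def:class}.

\emph{Step 1: the elliptic region.} On a disc with closure in $\R\times O$, the operator $\cL$ is uniformly elliptic with Lipschitz coefficients. For $p>2$ there is a function in $W^{2,p}_{\rm loc}$, continuous up to the boundary, which solves $\cL U=G$ and equals $V$ on the boundary \cite[Corollary 9.18]{GT}. It\^o's formula for Sobolev functions \cite[Theorem 2.10.1]{Kr} and \eqref{eq:mart} give the same exit time representation for $U$ and $V$. Hence $V\in W^{2,p}_{\rm loc}(\R\times O)\subset C^1(\R\times O)$, and $\cA V=\Gamma$ a.e.\ there.

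Let a superscript $\eps$ denote convolution in $y$ with an even mollifier of width $\eps$. All $y$-derivatives of $V^\eps$ belong to $W^{2,p}_{\rm loc}(\R\times O)$, hence to $C^1(\R\times O)$. They satisfy $\cA\partial_y^jV^\eps=\partial_y^j\Gamma^\eps$. Solving this equation for the second derivative in $z$ shows that they belong to $C^2(\R\times O)$.

\emph{Step 2: the mixed derivative.} Put $U=V_y^{\eps/2}-V_y^\eps$. The H\"older bounds on $V_{yy}$ and $\Gamma$ give, on bounded subsets of $\R\times O$,
\[
|U|\le C\eps^{1+\alpha},\qquad|U_y|\le C\eps^\alpha,\qquad|\cA U|\le C\eps^{\alpha-1}.
\]
Lemma \ref{lem:key}(a), with the same $\eps$, gives $|sU_z|\le C\eps^\alpha$. This is summable over $\eps=2^{-j}$. By Lemma \ref{lem:key}(b), each $sV^\eps_{yz}$, extended by $0$, is continuous on $\R^2$. So these functions converge locally uniformly on $\R^2$ to a continuous limit. The limit equals $sV_{yz}$ on $\R\times O$ and vanishes elsewhere.

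Consequently $\Gamma_1=\Gamma-\rho\sigma sV_{yz}$ is continuous on $\R^2$ and equals $\Gamma$ outside $\R\times O$. Moreover
\begin{equation}\label{eq:ode}
\tfrac12s^2V_{zz}+bV_z=\Gamma_1\qquad\text{on }\R\times O .
\end{equation}
All weak second derivatives of $V$ are now continuous there, so $V\in C^2(\R\times O)$. Lemma \ref{lem:key}(b) applies to $V$ and shows that $sV_z$, extended by $0$, is continuous.

\emph{Step 3: the zeros of $s$.} Let $s(z_*)=0$. Start from $(y,z_*)$ and write $Y^0_t=y+\sigma W_t$. If $b(z_*)=0$, then $Z\equiv z_*$. Comparing \eqref{eq:mart} with It\^o's formula for $V(\cdot,z_*)$ gives $\Gamma(y,z_*)=0$.

Suppose that $b(z_*)>0$. We claim that the right derivative in $z$ exists and satisfies
\begin{equation}\label{eq:right}
b(z_*)\,\partial_z^+V(y,z_*)=\Gamma(y,z_*).
\end{equation}
Comparison with the equation with drift $b-b(z_*)$ shows that $Z\ge z_*$ \cite[Proposition 5.2.18]{KS}. Fix $\delta>0$ and let $z'=z_*+\ell$, with $\ell>0$ small. Let $\tau$ be the first time at which $Z=z'$ or $|Y^0-y|=\delta$.

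From $\E Z_\tau-z_*=\E\int_0^\tau b(Z_t)\,dt$ we get $\E\tau=O(\ell)$. Hence $\mathbb P(Z_\tau\ne z')\le\sigma^2\E\tau/\delta^2=O(\ell)$, and the same identity now gives $\E\tau=\ell/b(z_*)+o(\ell)$. By \eqref{eq:mart}, and by It\^o's formula for $V(\cdot,z')$,
\begin{align*}
\E V(Y^0_\tau,Z_\tau)-V(y,z_*)&=\E\int_0^\tau G(Y_t^0,Z_t)\,dt,\\
\E V(Y^0_\tau,z')-V(y,z')&=\E\int_0^\tau\tfrac12\sigma^2V_{yy}(Y_t^0,z')\,dt .
\end{align*}
The two terminal values differ by $o(1)$, and only on an event of probability $O(\ell)$. Subtract, divide by $\ell$, and let $\ell\to0$ and then $\delta\to0$. This proves \eqref{eq:right}. If $b(z_*)<0$, the same argument applies to the left derivative.

\emph{Step 4: approaching a zero of $s$.} Let $(y_n,z_n)\to(y_*,z_*)$, with $z_n\in O$ and $z_*\notin O$. We claim that
\begin{equation}\label{eq:lim}
b(z_n)V_z(y_n,z_n)\to\Gamma_1(y_*,z_*).
\end{equation}
Put $\nu_n=|b(z_n)/s(z_n)|$. Passing to subsequences, we may assume that $\nu_n$ is bounded or that $\nu_n\to\infty$. In the first case $b(z_*)=0$, so $\Gamma_1(y_*,z_*)=0$ by Step 3. Also $|bV_z|=\nu_n|sV_z|\to0$ by Step 2, and the claim follows.

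In the second case assume by symmetry that $b(z_n)>0$. Put $z_n'=z_n-\eps_0|s(z_n)|$. On $[z_n',z_n]$ the ratio $s/s(z_n)$ lies in $[\frac12,\frac32]$, and $b/b(z_n)\to1$ uniformly. So $\beta_n:=\int_{z_n'}^{z_n}2b/s^2\ge c\nu_n$ for large $n$. Solving \eqref{eq:ode} for $V_z(y_n,\cdot)$ gives
\[
b(z_n)V_z(y_n,z_n)=e^{-\beta_n}b(z_n)V_z(y_n,z_n')+\int_{z_n'}^{z_n}\frac{b(z_n)}{b(z)}\,\Gamma_1(y_n,z)\,\pi_n(dz),
\]
where $\pi_n(dz)=2bs^{-2}\exp(-\int_z^{z_n}2b/s^2)\,dz$ is a positive measure of mass $1-e^{-\beta_n}$. The first term is $O(\nu_ne^{-c\nu_n})$, because $sV_z$ is locally bounded. The second tends to $\Gamma_1(y_*,z_*)$. This proves \eqref{eq:lim}.

\emph{Step 5: conclusion.} By \eqref{eq:ode} and \eqref{eq:lim}, $s^2V_{zz}$, extended by $0$, is continuous. So $\Pi=\Gamma_1-\frac12s^2V_{zz}$ is continuous on $\R^2$. By \eqref{eq:ode} and Step 3, $\Pi=0$ wherever $b=0$.

On an interval where $b>0$, \eqref{eq:ode} and \eqref{eq:right} show that $V(y,\cdot)$ has right derivative $\Pi/b$ at every point. A continuous function with a continuous right derivative is $C^1$, so $V_z=\Pi/b$ there. The case $b<0$ is symmetric. Hence $bV_z=\Pi$ is continuous on $\R^2$, and $\cA V=\Gamma$ at every point.
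\end{proof}

\section{The optimal fiscal policy}\label{sec:opt}

We now verify optimality with $V$ itself. Hypothesis (H) is not needed. For $u\in\mathcal U$ let
\[
\Delta^u_t=\mu(Z_t,u_t)V_y(Y_t,Z_t)+f(X_t,Z_t,u_t)-h\big(Y_t,Z_t,V_y(Y_t,Z_t)\big)\ \ge\ 0 .
\]

\begin{theorem}\label{thm:opt}
Assume (D) and $|\rho|<1$, and fix any initial state.
\begin{enumerate}
\item[(i)] For every $u\in\mathcal U$,
\[
J(u)=v(x,z)+\E\int_0^\infty e^{-\lambda t}\Delta_t^u\,dt .
\]
Thus $u$ is optimal if and only if $\Delta^u=0$, $dt\otimes d\mathbb P$-a.e.
\item[(ii)] Suppose that $f$ and $g$ are continuous in $u$. Then $a\mapsto\mu(z,a)V_y(y,z)+f(e^y,z,a)$ has a Borel minimizer $\hat u(y,z)$. For any such $\hat u$, system \eqref{eq:state} with $u_t=\hat u(Y_t,Z_t)$ has a pathwise unique strong solution, and this policy is optimal. If the minimizer is unique at each point, the optimal policy is unique up to null sets.
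\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\beta_t=\mu(Z_t,u_t)$, $G_k=\lambda V^k-h_k(\cdot,V_y^k)$ and $t_i=iT/n$. The functions $V^k,V^k_y,G_k$ are bounded and continuous, and \eqref{eq:mart} is a martingale for the pair $(V^k,G_k)$. On $[t_i,t_{i+1}]$, separate the displacement due to $\beta$ from the rest of the motion. By the Markov property,
\begin{align*}
\E\big[V^k(Y_{t_{i+1}},Z_{t_{i+1}})-V^k(Y_{t_i},Z_{t_i})\big]
={}&\E\int_{t_i}^{t_{i+1}}\beta_t\,V^k_y\Big(Y_{t_{i+1}}-\int_t^{t_{i+1}}\beta_{t'}\,dt',\,Z_{t_{i+1}}\Big)dt\\
&+\E\int_{t_i}^{t_{i+1}}G_k\big(Y_{t_i}+\sigma(W_t-W_{t_i}),Z_t\big)\,dt .
\end{align*}
Sum over $i$ and let $n\to\infty$. Then let $k\to\infty$. The integrands are dominated by $Ce^{mKt}\Psi(y+\sigma W_t,Z_t)$, which is integrable by \eqref{eq:PPsi}. We obtain
\[
\E V(Y_T,Z_T)=V(y,z)+\E\int_0^T(\beta_tV_y+G)(Y_t,Z_t)\,dt .
\]
The product rule in $T$ turns this into
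\[
J_T(u)+e^{-\lambda T}\E V(Y_T,Z_T)=V(y,z)+\E\int_0^Te^{-\lambda t}\Delta^u_t\,dt .
\]
If $J(u)<\infty$, the second term on the left tends to $0$, by $V\le C\Psi$, \eqref{eq:tail} and \eqref{eq:fin}. If $J(u)=\infty$, both sides tend to infinity, since $V\ge0$.

(ii) The function to be minimized is jointly continuous. Its smallest minimizer is lower semicontinuous, hence Borel. Given a Borel minimizer $\hat u$, write $Z=\zeta(W^Z)$ for a Borel map $\zeta$ on path space. The process $\xi=Y-y-\rho\sigma W^Z$ must solve
\begin{equation}\label{eq:closed}
\xi_t=\kappa B_t+\int_0^t\hat\mu(t',\xi_{t'};W^Z)\,dt',
\end{equation}
where $\hat\mu(t,\xi;w)=\mu\big(\zeta_t(w),\hat u(y+\xi+\rho\sigma w_t,\zeta_t(w))\big)$.

Davie's theorem \cite[Theorem 1.1]{Davie} states that, for a bounded Borel drift depending on time and space, such an integral equation has exactly one continuous solution for almost every Brownian path. It applies for each fixed $w$. The set of pairs of paths $(W^Z,B)$ for which \eqref{eq:closed} has two solutions is the projection of a Borel set, so it is universally measurable. By Fubini's theorem it is null for the product Wiener measure. This proves pathwise uniqueness.

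A Girsanov transformation of $B$ gives a weak solution. The Yamada-Watanabe theorem \cite[Corollary 5.3.23]{KS} then gives a strong one. The policy $\hat u(Y_t,Z_t)$ is predictable and has $\Delta=0$, so it is optimal. If the minimizer is unique, (i) forces every optimal state process to solve \eqref{eq:closed}. Pathwise uniqueness gives the last claim.
\end{proof}

\section{An application and some limiting cases}\label{sec:appl}

\subsection{Debt smoothing}

Let $f=(x-\bar x)^2$ with $\bar x>0$. This cost is coercive with $m=2$ and satisfies (H). In \cite{BC} the problem is treated without the factor and for $\lambda>\lambda_2$. Here the factor is kept. Assume that $g$ is continuous in $u$, and let $u_\pm$ be Borel functions with $\mu(z,u_\pm(z))=\mu_\pm(z)$.

\begin{prop}\label{prop:smoothing}
Let $|\rho|<1$ and let $\Phi$ be finite. Then $v(\cdot,z)$ is strictly convex and has a minimum point $\tilde x(z)\in(0,\infty)$, which is continuous in $z$. It is optimal to apply $u_-(Z_t)$ when $X_t\ge\tilde x(Z_t)$, and $u_+(Z_t)$ otherwise.
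\end{prop}

\begin{proof}
Let $X,X'$ be optimal trajectories from $x\ne x'$, with the same factor. The log-drift $\bar\mu_t$ of $(X+X')/2$ is a convex combination of their log-drifts. By the intermediate value theorem, $\min\{a\in A:\mu(Z_t,a)=\bar\mu_t\}$ is well defined, and it is a policy that generates $(X+X')/2$. Hence
\[
v\Big(\frac{x+x'}2,z\Big)\le\frac{v(x,z)+v(x',z)}2-\frac14\,\E\int_0^\infty e^{-\lambda t}(X_t-X_t')^2dt .
\]
The last term is positive and $v$ is continuous, so $v(\cdot,z)$ is strictly convex.

Coercivity gives $v\to\infty$ as $x\to\infty$. The bound $X_t\le xe^{Kt+\sigma W_t}$ gives $\liminf_{x\to0}v\ge\bar x^2/\lambda$. The policy $u_-(Z)$ has cost $\bar x^2/\lambda-c(z)x+\Phi(z)x^2$ with $c(z)>0$, which is below $\bar x^2/\lambda$ for small $x$. So the minimum is attained in $(0,\infty)$. The minimum point is continuous in $z$, because $v_x$ is jointly continuous and strictly increasing in $x$. Theorem \ref{thm:opt} gives the policy.
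\end{proof}

\begin{example}
Let $b=s=0$ and $\rho=0$, let $r,g$ be independent of $z$, and let $\lambda>\max\{0,\Lambda_-\}$. Denote by $\gamma_1>2$ the positive root of $\frac12\sigma^2\gamma^2+\mu_-\gamma=\lambda$. Denote by $-\gamma_2$ the negative root of $\frac12\sigma^2\gamma^2+\mu_+\gamma=\lambda$. Then
\[
\tilde x=\bar x\,\frac{(\gamma_1-2)(\gamma_2+2)}{(\gamma_1-1)(\gamma_2+1)} .
\]
Indeed, $p=V_y$ is $C^1$ and vanishes at $\tilde y=\log\tilde x$, and $|p|+|p'|\le C(1+e^{2y})$. It solves $\frac12\sigma^2p''+\mu_\mp p'-\lambda p=-\psi$ for $y\gtrless\tilde y$, where $\psi(y)=2e^{2y}-2\bar xe^y$. Multiply by $e^{-\gamma_1(y-\tilde y)}$ on the right half-line and by $e^{\gamma_2(y-\tilde y)}$ on the left one, and integrate by parts. This gives
\[
\tfrac12\sigma^2p'(\tilde y)=\int_0^\infty e^{-\gamma_1a}\psi(\tilde y+a)\,da=-\int_0^\infty e^{-\gamma_2a}\psi(\tilde y-a)\,da,
\]
and the formula follows.

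With the parameters of Remark \ref{rem:const}, $\bar x=0.6$ and $\lambda=0.05$, we get $\tilde x\approx0.613$. At $\lambda=5$ we get $0.599$, whereas the arXiv version of \cite{BC} reports $0.6194$. We note that its exponents contain $4\lambda\sigma^2$ where the characteristic equation gives $8\lambda\sigma^2$.
\end{example}

\subsection{The role of the hypotheses}

\begin{example}[Coercivity cannot be dropped from (D)]
Let $b=s=0$, let $r,g$ be independent of $z$ with $g$ continuous, and let $\lambda>0$ satisfy $\Lambda_-<\lambda\le\Lambda_+$. Put $d(u)=m(\mu_+-\mu(u))$, which ranges over $[0,\Lambda_+-\Lambda_-]$.

For $f=x^md(u)$, both $0$ and $e^{my}(\Lambda_+-\Lambda_-)/(\lambda-\Lambda_-)$ are smooth nonnegative solutions of \eqref{eq:hjb} bounded by a multiple of $\Psi$. So uniqueness fails.

For $f=x^m(d(u)+|z|\wedge1)$, continuity fails. Clearly $v(x,0)=0$. On the other hand, for a.e.\ $t$,
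\[
\frac d{dt}\E N^u_t=\E[(\Lambda_+-\lambda-d(u_t))N_t^u]\ge-\E[d(u_t)N^u_t].
\]
If $z\ne0$, a finite cost forces $\liminf_{t\to\infty}\E N_t^u=0$. Hence $v(x,z)\ge x^m$ for $z\ne0$. For constant coefficients, both thresholds in (D) are therefore sharp.
\end{example}

\begin{example}[Perfect correlation]
Let $\rho=\pm1$, $s\equiv\rho\sigma$ and $U_1=U_2=1$. Let $r$ be constant, $g=0$ and $b\equiv r-\frac12\sigma^2$. Take the smooth bounded cost
\[
f=\big(1+\cos(\log x-z)\big)+(1-u^2).
\]
Conditions (D) and (H) hold with a small $m$. The process $\eta=Y-Z$ solves $d\eta_t=-u_t\,dt$. For $|\eta_0|\le\pi$,
\[
V=\int_0^{\pi-|\eta_0|}e^{-\lambda t}\big(1+\cos(|\eta_0|+t)\big)\,dt .
\]
The right side is a lower bound because $|\eta_t|\le|\eta_0|+t$. It is approached by moving to $\pm\pi$ at unit speed and then alternating rapidly between $u=1$ and $u=-1$.

Attaining it would require $|u|=1$ a.e.\ and $\eta$ eventually constant, which is impossible. By periodicity, no initial state admits an optimal policy. Moreover, the one-sided derivatives of $V$ in $y$ at $\eta_0=0$ are $\mp\int_0^\pi e^{-\lambda t}\sin t\,dt\ne0$. So Theorems \ref{thm:class} and \ref{thm:opt} do not extend to $|\rho|=1$.
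\end{example}

\begin{example}[No $C^2$ solution]\label{ex:C2}
Let $s=0$ and $b(z)=2\lambda z$. Let $f=f(z)\not\equiv0$ be smooth, bounded, nonnegative and zero on $(-\infty,1]$. Then
\[
V=\int_0^\infty e^{-\lambda t}f(ze^{2\lambda t})\,dt=c\sqrt{z^+}\qquad\text{for }z\le1 .
\]
Thus, however large $\lambda$ is, the $C^2$ solution required by the verification theorem of \cite{BC} may not exist. Theorems \ref{thm:class} and \ref{thm:opt} still apply when $|\rho|<1$.
\end{example}

\section*{Conclusions}

For coercive costs, the debt management problem is solvable exactly when the fastest possible debt reduction has finite cost from every state. No other policy needs to have finite cost. Under (D) the HJB equation determines the value function for every correlation. If the correlation is imperfect, the solution is classical under (H), and optimal feedback policies exist for data continuous in the control, whether or not the factor volatility vanishes. The proofs of Proposition \ref{prop:Phi} and Theorem \ref{thm:class} use that the factor is scalar. We have not treated several degenerate factors.

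\begin{thebibliography}{99}\small
\bibitem{ABG} A. Arapostathis, V. S. Borkar, M. K. Ghosh. \emph{Ergodic Control of Diffusion Processes}. Cambridge University Press, 2012.
\bibitem{Barro} R. J. Barro. On the determination of the public debt. \emph{J. Polit. Econ.} 87 (1979), 940--971.
\bibitem{BLL} C. Bertucci, J.-M. Lasry, P.-L. Lions. Infinite horizon stochastic optimal control with sign-changing discount factor. arXiv:2607.13547.
\bibitem{BF} G. Bolli, F. Fuchs. Projected evolutionary lifting and well-posedness of stationary Hamilton-Jacobi-Bellman equations in infinite dimensions. arXiv:2605.05028.
\bibitem{BC} M. Brachetta, C. Ceci. A stochastic control approach to public debt management. \emph{Math. Financ. Econ.} 16 (2022), 749--778. Numbering and numerical values refer to arXiv:2107.10491.
\bibitem{CH} A. Cadenillas, R. Huam\'an-Aguilar. Explicit formula for the optimal government debt ceiling. \emph{Ann. Oper. Res.} 247 (2016), 415--449.
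\bibitem{CCF} G. Callegaro, C. Ceci, G. Ferrari. Optimal reduction of public debt under partial observation of the economic growth. \emph{Finance Stoch.} 24 (2020), 1083--1132.
\bibitem{CS} C. Ceci, L. Semerari. Explicit solution to a government debt reduction problem: a stochastic control approach. arXiv:2512.15296.
\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.
\bibitem{Davie} A. M. Davie. Uniqueness of solutions of stochastic differential equations. \emph{Int. Math. Res. Not.} (2007), rnm124.
\bibitem{dF} F. de Feo. Stochastic optimal control with measurable coefficients and applications. arXiv:2502.02352.
\bibitem{Domar} E. D. Domar. The ``burden of the debt'' and the national income. \emph{Amer. Econ. Rev.} 34 (1944), 798--827.
\bibitem{DK} H. Dong, S. Kim. Partial Schauder estimates for second-order elliptic and parabolic equations. \emph{Calc. Var. Partial Differential Equations} 40 (2011), 481--500.
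\bibitem{FFR} S. Federico, G. Ferrari, M. Rosestolato. Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control. arXiv:2501.15285.
\bibitem{Fe} G. Ferrari. On the optimal management of public debt: a singular stochastic control problem. \emph{SIAM J. Control Optim.} 56 (2018), 2036--2073.
\bibitem{FR} G. Ferrari, N. Rodosthenous. Optimal control of debt-to-GDP ratio in an $N$-state regime switching economy. \emph{SIAM J. Control Optim.} 58 (2020), 755--786.
\bibitem{FT} M. Fuhrman, G. Tessitore. Infinite horizon backward stochastic differential equations and elliptic equations in Hilbert spaces. \emph{Ann. Probab.} 32 (2004), 607--660.
\bibitem{GT} D. Gilbarg, N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{GM} F. Gozzi, F. Masiero. Lifting partial smoothing to solve HJB equations and stochastic control problems. arXiv:2306.06016.
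\bibitem{GHH} F. Gutekunst, M. Herdegen, D. Hobson. Optimal investment and consumption in a stochastic factor model. arXiv:2509.09452.
\bibitem{KS} I. Karatzas, S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\bibitem{Kr} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\end{thebibliography}

\end{document}
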